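\documentclass[12pt]{article}

\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[thm]{Remark}

\numberwithin{thm}{section}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Zp}{\mathbb{Z}^+}
\newcommand{\Geom}{\mbox{Geom}}

\title{Sharp relative error bounds in compound geometric approximation for DFR distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\noindent{\bf Abstract}
Let $W$ be a nonnegative, integer-valued random variable with $\PP(W=0)=p$, whose failure rate is decreasing and at least $\delta$, where $0<\delta<p<1$. We construct a compound geometric distribution with the same mass at zero whose tail probabilities all lie between $1$ and $1+K(1-\delta(1+\EE W))$ times those of $W$. Here $K$ is $p/(p-\delta)$ times the total variation distance between the geometric distributions with parameters $p$ and $\delta$. This constant is the best possible for every $p$ and $\delta$. With no lower bound on the failure rate the factor becomes 2, and there is a single $W$ for which no compound geometric distribution does better, even asymptotically. No bound in terms of $p$ and $\delta$ holds if the failure rate is only decreasing on average. An application is given to busy periods of GI/G/1 queues.
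\vspace{12pt}

\section{Introduction and main results}\label{sec:intro}

For $0<p<1$, write $N\sim\Geom(p)$ if $\PP(N=k)=p(1-p)^k$ for $k\in\Zp=\{0,1,2,\ldots\}$. In this paper a compound geometric random variable is one of the form $Y=\sum_{i=1}^NX_i$, where $X,X_1,X_2,\ldots$ are i.i.d., take values in $\{1,2,\ldots\}$, and are independent of $N$. The failure rate of a random variable $W$ on $\Zp$ is
$$
h_W(j)=\frac{\PP(W=j)}{\PP(W\geq j)}\,,\qquad j\in\Zp\,.
$$
We call $W$ DFR if $h_W$ is nonincreasing, and IFR if $h_W$ is nondecreasing.

Daly \cite{d16} proposed approximating $W$ by a compound geometric $Y$ with $\PP(Y=0)=\PP(W=0)$ when a lower bound $\delta$ on $h_W$ is known, and applied this to DFR hitting times. In that work the error is measured in total variation distance $d_{TV}$, and $X$ is restricted only through its mean. For the smallest mean allowed, the stated bound is a multiple of $1-\delta(1+\EE W)$. (For general $X$ that bound needs care, since the proof of Lemma 4.1 there applies the failure rate constraint at negative integers. Nothing below relies on it.) Other total variation bounds for geometric and compound geometric approximation are found in \cite{d10,d19,dl23,prr13}. Brown \cite{b83,b15} gives Kolmogorov bounds for exponential approximation under ageing and failure rate conditions.

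These are all bounds on absolute error, and they carry no information about probabilities smaller than the bound. We ask whether $X$ can be chosen so that \emph{every} tail probability of a DFR random variable is reproduced with small \emph{relative} error, and how small a failure rate constraint forces that error to be. The choice of $X$ is now the whole problem. A geometric distribution, for instance, has unbounded relative error unless $\PP(W\geq j)$ is of exactly geometric order.

Two classical ideas come closest to an answer. The first is Kaluza's theorem \cite{k28}, by which every log-convex mass function is compound geometric. If $W$ is DFR with finite mean, this applies to the equilibrium mass function $\PP(W\geq k)/(1+\EE W)$. Its tail lies between $1$ and $1/(\delta(1+\EE W))$ times that of $W$. The upper value is approached when $\delta=\inf_jh_W(j)$, and it can be arbitrarily large. The second idea is to approximate a log-convex function, to within an absolute constant factor, by a sum of well-separated tangent exponentials. This goes back to Erd\H{o}s and K\H{o}v\'ari \cite{ek56}; see also Abakumov and Doubtsov \cite{ad15}. In our setting it leads to mixtures of geometric distributions, the discrete analogue of the hyperexponential fits of Feldmann and Whitt \cite{fw98}. Such mixtures cannot exploit a failure rate constraint: however close $\delta$ is to $\PP(W=0)$, they lose a factor of at least 2 in the worst case (Remark \ref{rem:mix}). We use Kaluza's theorem with a different log-convex sequence, and obtain a bound whose constant is optimal among all compound geometric distributions that dominate $W$.

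An application to queues follows the statements of our theorems. Section \ref{sec:other} shows what happens when $W$ is not DFR. In Section \ref{sec:dfr} we construct $X$ by an explicit recursion. The upper bound is proved in Section \ref{sec:proof}, and the lower bounds in Section \ref{sec:lower}.

For $0<p<1$ and $0\leq\delta\leq p$, define
\begin{equation}\label{eq:K}
K(p,\delta)=\sup_{t\in\Zp}\,p\sum_{i=0}^{t}(1-p)^i(1-\delta)^{t-i}\leq1\,,
\end{equation}
and
\begin{equation}\label{eq:Delta}
\Delta(p,\delta)=\sup_{t\in\Zp}\left\{(1-\delta)^t-(1-p)^t\right\}=\left(1-\frac{\delta}{p}\right)K(p,\delta)\,.
\end{equation}
Two geometric mass functions cross only once, so for $\delta>0$ we have $\Delta(p,\delta)=d_{TV}(\Geom(p),\Geom(\delta))$. Also, $K(p,0)=\Delta(p,0)=1$.

\begin{thm}\label{thm:main}
Let $W$ be a DFR random variable on $\Zp$ with $\PP(W=0)=p\in(0,1)$ and $h_W(j)\geq\delta\geq0$ for all $j$. Let $Y=\sum_{i=1}^NX_i$, where $N\sim\Geom(p)$ and the law of $X$ is constructed from that of $W$ as in Section \ref{sec:dfr}. Then, for all $j\in\Zp$,
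\begin{equation}\label{eq:main}
1\leq\frac{\PP(Y\geq j)}{\PP(W\geq j)}\leq1+K(p,\delta)\big(1-\delta(1+\EE W)\big)\leq1+\Delta(p,\delta)\,,
\end{equation}
where $\delta(1+\EE W)$ is read as zero if $\delta=0$. If $\delta>0$, the ratio in (\ref{eq:main}) tends to 1 as $j\rightarrow\infty$.
\end{thm}

For example, if $p=1/2$ and $\delta=1/4$, no tail probability is overestimated by more than a factor $21/16$. The corresponding worst case for the equilibrium distribution is 2.

Our lower bounds also allow $Y$ to underestimate the tail of $W$. For $W$ and $Y$ with unbounded support, put
$$
R(W,Y)=\sup_{j\in\Zp}\frac{\PP(Y\geq j)}{\PP(W\geq j)}\cdot\sup_{j\in\Zp}\frac{\PP(W\geq j)}{\PP(Y\geq j)}\,.
$$
Both factors are at least 1, as is seen by taking $j=0$. The second equals 1 when $Y$ is stochastically larger than $W$, so Theorem \ref{thm:main} is an upper bound on $R(W,Y)$.

\begin{thm}\label{thm:lower}
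Let $0<\delta<p<1$, and let $W_n$ have failure rate $p$ for $j<n$ and $\delta$ for $j\geq n$.
\begin{enumerate}
\item[(i)] If the $Y_n$ are compound geometric with $\PP(Y_n=0)\leq p$, then
$$
\liminf_{n\rightarrow\infty}R(W_n,Y_n)\geq1+\Delta(p,\delta)\,.
$$
\item[(ii)] If the $Y_n$ are arbitrary compound geometric random variables, then
$$
\liminf_{n\rightarrow\infty}R(W_n,Y_n)\geq\sup_{t\geq1}\frac{1+(1-\delta)^t}{1+(1-p)^t}\geq1+\frac23\Delta(p,\delta)\,.
$$
\item[(iii)] There is a DFR random variable $W$ such that every compound geometric $Y$ with $R(W,Y)<\infty$ satisfies
$$
\limsup_{j\rightarrow\infty}\frac{\PP(Y\geq j)}{\PP(W\geq j)}\geq2\liminf_{j\rightarrow\infty}\frac{\PP(Y\geq j)}{\PP(W\geq j)}\,.
$$
\end{enumerate}
\end{thm}

We have $1+\EE W_n\rightarrow1/p$, and any $Y_n$ stochastically larger than $W_n$ has $\PP(Y_n=0)\leq p$. Part (i) therefore shows that, for each $0<\delta<p<1$, no choice of compound geometric distribution allows a smaller constant than $K(p,\delta)$ or $\Delta(p,\delta)$ in (\ref{eq:main}). Part (iii) does the same for $\delta=0$ when the bound is to hold for all $p$. We do not determine the worst case for each prescribed value of $\EE W$. When the mass at zero may exceed $p$, we determine the worst-case error only to within the factor $2/3$ of part (ii).

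\subsection{Application to the busy period of a GI/G/1 queue}\label{sec:queue}

Let $U,U_1,U_2,\ldots$ be i.i.d.\ and integer-valued, with $\EE U<0$ and $p=\PP(U<0)<1$. Define $W$ by
\begin{equation}\label{eq:ladder}
W+1=\min\{n\geq1:U_1+\cdots+U_n<0\}\,.
\end{equation}
If $U$ is a service time minus an interarrival time in a discrete-time GI/G/1 queue, then $W+1$ counts the customers served before the server is first idle. The M/G/1 busy period considered in \cite{d16} arises when $U+1$ is the number of arrivals during one service.

Assume that $\PP(U\geq k)$ is log-concave in $k\in\mathbb{Z}$. Shanthikumar \cite[Theorem 3.1]{s88} shows that the passage time from 1 to 0 of a Markov chain on $\Zp$ is DFR if the matrix with entries $p^+_{ij}=\sum_{k\geq j}p_{ik}$ has nonnegative $2\times2$ minors. Apply this to our walk, started from 1 and absorbed at 0 on leaving $\{1,2,\ldots\}$. For $i,j\geq1$ we have $p^+_{ij}=\PP(U\geq j-i)$. The minors involving only these entries are nonnegative by log-concavity, and those involving row or column 0 by monotonicity. Hence $W$ is DFR.

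Consequently $1-h_W(j)$ increases to $\lim_n\PP(W\geq n)^{1/n}$. For $z\geq1$,
$$
\PP(W\geq n)\leq\PP(U_1+\cdots+U_n\geq0)\leq(\EE z^U)^n\,,
$$
and we obtain the following.

\begin{cor}
Let $W$ be given by (\ref{eq:ladder}), with $\PP(U\geq k)$ log-concave. Then there is a compound geometric $Y$ satisfying (\ref{eq:main}) with $p=\PP(U<0)$ and $\delta=1-\inf_{z\geq1}\EE z^U$.
\end{cor}

If $U\geq-1$, as for the M/G/1 queue, then splitting the walk at its returns to zero shows that $W$ is itself compound geometric. In general it is not. Take $U=\min\{M,3\}-2$ with $M\sim\Geom(0.19)$, which satisfies our assumptions. Writing $g_k=\PP(U=k)$, we find
$$
\PP(W=0)\PP(W=2)-\PP(W=1)^2=g_1\left(g_{-1}(g_{-2}+g_{-1})^2-g_1g_{-2}^2\right)<0\,.
$$
By (\ref{eq:renewal}) below, this quantity is nonnegative for every compound geometric distribution.

\section{Approximation without the DFR property}\label{sec:other}

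From now on we write $G_j=\PP(W\geq j)$. For a compound geometric $Y$ we write
$$
y_j=\PP(Y=j)\,,\qquad S_j=\PP(Y\geq j)\,,\qquad f_k=(1-y_0)\PP(X=k)\,,
$$
and $f(z)=\sum_{k\geq1}f_kz^k$. Conditioning on the first summand gives
\begin{equation}\label{eq:renewal}
y_j=\sum_{k=1}^jf_ky_{j-k}\,,\qquad j\geq1\,.
\end{equation}
Conversely, suppose that a mass function with $0<y_0<1$ satisfies (\ref{eq:renewal}) for some nonnegative $f_k$. Summing over $j$ gives $f(1)=1-y_0$, so this mass function is compound geometric. For $z>1$ we have, with infinite values allowed,
\begin{equation}\label{eq:pgf}
y_0\sum_{m\geq0}f(z)^m=\EE z^Y=1+\left(1-\frac1z\right)\sum_{j\geq1}S_jz^j\,.
\end{equation}

\begin{lem}\label{lem:tilt}
Let $Y$ be compound geometric and $0<\beta<1$. If $\limsup_jS_j^{1/j}\leq\beta$, then $f(1/\beta)\leq1$. If in addition $\liminf_jS_j\beta^{-j}>0$, then $f(1/\beta)=1$.
\end{lem}
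\begin{proof}
Under the first condition (\ref{eq:pgf}) is finite for $1<z<1/\beta$. Hence $f(z)<1$ there, and we use monotone convergence. Under the second condition (\ref{eq:pgf}) is infinite at $z=1/\beta$, so $f(1/\beta)\geq1$.
\end{proof}

\subsection{IFR distributions}

For IFR random variables, compounding brings no gain in relative error. This is a consequence of Lundberg's inequality (see \cite{wl01}).

\begin{prop}
Let $W$ be IFR with $\lim_jh_W(j)=1-\beta\in(0,1)$. The least value of $R(W,Y)$ over compound geometric $Y$ is $\lim_jG_j\beta^{-j}\in[1,\infty]$, and it is attained by $Y\sim\Geom(1-\beta)$.
\end{prop}
\begin{proof}
The sequence $G_j\beta^{-j}$ increases from 1, so $\Geom(1-\beta)$ gives the stated value. If $R(W,Y)<\infty$, then $f(1/\beta)\leq1$ by Lemma \ref{lem:tilt}. We have $S_j=\sum_{k\geq1}f_kS_{j-k}$ for $j\geq1$, and $S_j=1\leq\beta^j$ for $j\leq0$. By induction, $S_j\leq\beta^j$ for all $j$. Thus $R(W,Y)\geq\sup_jG_j\beta^{-j}$.
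\end{proof}

\subsection{Failure rates that decrease on average}

We say that $W$ has decreasing failure rate on average (DFRA) if $G_j^{1/j}$ is nondecreasing in $j\geq1$. This lies between the DFR property and the new worse than used property, which compound geometric distributions possess \cite{b90}. Even under a failure rate constraint, it does not give a uniform bound.

\begin{prop}
Let $0<\delta<p<1$, $\alpha=1-p$ and $\beta=\sqrt{(1-p)(1-\delta)}$. Let $W$ have failure rate $p$ for $j<n$, $\delta$ for $n\leq j<2n$, and $1-\beta$ for $j\geq2n$. Then $W$ is DFRA with $\delta\leq h_W\leq p=\PP(W=0)$, and every compound geometric $Y$ satisfies
$$
R(W,Y)\geq n(1-\beta)\left(1-\frac\alpha\beta\right)\,.
$$
\end{prop}
\begin{proof}
The sequence $G_j^{1/j}$ equals $\alpha$ for $j\leq n$, increases until $j=2n$, and equals $\beta$ from then on. So $W$ is DFRA.

Suppose that $R=R(W,Y)$ is finite, and choose $c>0$ with $c\leq S_j/G_j\leq cR$ for all $j$. By Lemma \ref{lem:tilt}, $(f_k\beta^{-k})$ is a mass function. Call its mean $m$. By (\ref{eq:renewal}), the associated renewal sequence is $v_j=y_j\beta^{-j}/y_0$. Using (\ref{eq:pgf}) at $z=x/\beta$, and $S_j\geq c\beta^j$ for $j\geq2n$,
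$$
\frac{y_0}{m}=\lim_{x\uparrow1}\frac{y_0(1-x)}{1-f(x/\beta)}\geq c(1-\beta)\,.
$$
Wald's identity gives $m\sum_{j<n}v_j\geq n$. Since $y_j\leq S_j\leq cR\alpha^j$ for $j<n$,
$$
cn(1-\beta)\leq\sum_{j<n}y_j\beta^{-j}\leq\frac{cR}{1-\alpha/\beta}\,,
$$
which is the stated bound.
\end{proof}

\section{The approximating distribution in the DFR case}\label{sec:dfr}

Let $W$ be DFR with $\PP(W=0)=p\in(0,1)$. Then $(G_j)$ is positive and log-convex. It tends to zero, and so is strictly decreasing. We define a sequence $(y_k)$ in blocks, on each of which it is a geometric progression with the same total mass as $W$.

Start with $y_0=p$ and $s=1$. Given $y_0,\ldots,y_{s-1}$, let $\rho(k)$ be the positive root of
\begin{equation}\label{eq:root}
y_{s-1}\left(\rho+\rho^2+\cdots+\rho^k\right)=\PP(s\leq W<s+k)\,,\qquad k\geq1\,.
\end{equation}
Take the least $k$ that minimises $\rho(k)$, and set
$$
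y_{s-1+i}=y_{s-1}\rho(k)^i\,,\qquad1\leq i\leq k\,.
$$
Then replace $s$ by $s+k$ and repeat. We call the successive values of $s$ the \emph{contact points}, and write $S_j=1-\sum_{k<j}y_k$.

\begin{lem}\label{lem:construct}
The minimum of $\rho(k)$ is attained at every stage. The sequence $(y_k)$ is a positive, log-convex mass function, and $S_j\geq G_j$ for all $j$, with equality at every contact point.
\end{lem}
\begin{proof}
Suppose inductively that $S_j\geq G_j$ for $j\leq s$ and that $S_s=G_s$. This holds for $s=1$. Let $\rho_\infty=S_s/S_{s-1}\in(0,1)$. Then $\rho_\infty\leq G_s/G_{s-1}$, so log-convexity gives $G_{s+k}\geq G_s\rho_\infty^k$. Since $y_{s-1}=G_s(1-\rho_\infty)/\rho_\infty$,
$$
y_{s-1}\sum_{i=1}^k\rho_\infty^i=G_s(1-\rho_\infty^k)\geq G_s-G_{s+k}\,.
$$
Hence $\rho(k)\leq\rho_\infty$ for every $k$. If $0<\rho<\rho_\infty$, then $y_{s-1}\sum_{i\geq1}\rho^i<G_s$, so $\rho(k)>\rho$ for all large $k$. Thus $\rho(k)$ tends to its upper bound $\rho_\infty$, and its minimum is attained.

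Let $k$ be the chosen minimiser and $\rho=\rho(k)$. Then
\begin{equation}\label{eq:feasible}
y_{s-1}\sum_{i=1}^l\rho^i\leq G_s-G_{s+l}\qquad\mbox{for all }l\geq1\,,
\end{equation}
with equality at $l=k$. The cases $l\leq k$ continue the induction to $t=s+k$. Subtracting the equality at $l=k$ from the cases $l>k$ shows that (\ref{eq:feasible}) also holds with $t$ in place of $s$. So the ratio chosen for the next block is at least $\rho$, and $(y_k)$ is log-convex. Finally, $S_s=G_s\rightarrow0$ along the contact points, so $\sum_ky_k=1$.
\end{proof}

Kaluza's theorem \cite{k28} states that if $(y_k)$ is positive and log-convex, then the numbers $f_k$ determined recursively by (\ref{eq:renewal}) are nonnegative. We may therefore define $X$ by
$$
\PP(X=k)=\frac{f_k}{1-p}\,,\qquad k\geq1\,,
$$
and $Y=\sum_{i=1}^NX_i$ with $N\sim\Geom(p)$ has mass function $(y_k)$. The construction does not involve $\delta$. If the mass function of $W$ is already log-convex, then $k=1$ is chosen at every stage and $Y$ has the same law as $W$.

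\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We bound $S_j/G_j$ one block at a time. On a block, $S_j$ lies below the tail of any log-convex sequence that meets certain conditions at the two ends (Lemma \ref{lem:compare}). We then use one of two such sequences, according to the position of $j$ (Lemma \ref{lem:block}).

We first record two properties of our constants. Let $\psi(x)=x^{x/(1-x)}$ for $0<x<1$, and $\psi(0)=1$. This function is decreasing, since $(\log\psi)'(x)=(\log x+1-x)/(1-x)^2\leq0$.

\begin{lem}\label{lem:K}
Let $0\leq\delta\leq a\leq p<1$ with $a>0$. Then $K(a,\delta)\leq K(p,\delta)$. If $\delta<a$, then also $K(a,\delta)\geq\psi(\delta/a)$.
\end{lem}
\begin{proof}
Let $N_a\sim\Geom(a)$, so that $K(a,\delta)=\sup_{t\in\mathbb{Z}}\EE[(1-\delta)^{t-N_a};N_a\leq t]$. The ratio of the generating functions of $N_a$ and $N_p$ is
$$
\frac ap\cdot\frac{1-(1-p)z}{1-(1-a)z}\,,
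$$
which has nonnegative coefficients. So $N_a$ has the law of $N_p+Z$ for some independent $Z$ on $\Zp$. Conditioning on $Z$ proves the first claim.

The second claim is an equality if $\delta=0$, so let $\delta>0$. A sum of $1+N_a$ independent standard exponential variables is exponential with rate $a$. Applying the same randomisation to two laws cannot increase their total variation distance. Hence
$$
\Delta(a,\delta)\geq\sup_{x>0}\left(e^{-\delta x}-e^{-ax}\right)=\left(1-\frac\delta a\right)\psi\left(\frac\delta a\right)\,,
$$
and we conclude by (\ref{eq:Delta}).
\end{proof}

The lower bound in (\ref{eq:main}) is part of Lemma \ref{lem:construct}, and the ratio equals 1 at $j=0$ and at contact points. So fix $j$ with $s<j<t$, where $s$ and $t$ are consecutive contact points. We move the origin to $s-1$ and rescale, writing
$$
G'_k=\frac{G_{s-1+k}}{G_{s-1}}\,,\qquad S'_k=\frac{S_{s-1+k}}{G_{s-1}}\,,\qquad y'_k=\frac{y_{s-1+k}}{G_{s-1}}\,.
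$$
Let $n=j-s+1\geq2$ and $\tau=t-j\geq1$, and put
$$
u=G'_n\,,\qquad\alpha=u^{1/n}\,,\qquad a=1-\alpha\,,\qquad\gamma=1-\delta\,,
$$
$$
\xi=1-u\,,\qquad\zeta=1-\frac\delta a\,.
$$
The number $\alpha$ is the geometric mean of $1-h_W(k)$ over $s-1\leq k<j$, so $a>0$ and
\begin{equation}\label{eq:a}
\delta\leq a\leq h_W(s-1)\leq p\,.
\end{equation}
Define $H_k=\alpha^k$ for $0\leq k\leq n$ and $H_k=u\gamma^{k-n}$ for $k\geq n$. This sequence is log-convex, because $\alpha\leq\gamma$. Moreover,
\begin{equation}\label{eq:H}
G'_k\leq H_k\,,\qquad k\in\Zp\,,
\end{equation}
by log-convexity of $G'$ when $k\leq n$, and by the failure rate constraint when $k\geq n$.

\begin{lem}\label{lem:compare}
Let $(y^*_k)$ be positive and log-convex with $y^*_0=a$, and let $S^*_k=1-\sum_{i<k}y^*_i$. If $S^*_{n+\tau}\geq u\gamma^\tau$, then $S'_n\leq S^*_n$.
\end{lem}
\begin{proof}
We have $S'_0\geq1$ and $S'_1=G'_1\leq\alpha$, so $y'_0\geq a$. On $0\leq k<n+\tau$ the sequence $y'_k$ is a geometric progression. Thus $y^*_k/y'_k$ is log-convex there, and is at most 1 at $k=0$. The indices in this range with $y^*_k\leq y'_k$ therefore form an initial interval.

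The sequence $S^*_k-S'_k$ has increments $y'_k-y^*_k$. On $0\leq k\leq n+\tau$ it is thus first nondecreasing and then nonincreasing. It is nonnegative at $k=1$, where $S^*_1=\alpha$. It is also nonnegative at $k=n+\tau$, where $S'_{n+\tau}=G'_{n+\tau}\leq u\gamma^\tau$. Hence it is nonnegative at $k=n$.
\end{proof}

\begin{lem}\label{lem:block}
We have $S_j/G_j-1\leq\xi\Delta(a,\delta)=\xi\zeta K(a,\delta)$.
\end{lem}
\begin{proof}
Write $\varepsilon=S_j/G_j-1=S'_n/u-1$. We will use the fact that sums of log-convex sequences are log-convex.

\emph{Case 1: $\zeta\geq\xi$.} Let $\sigma=1-a/\xi=(\alpha-u)/\xi$, which lies in $(0,1)$ because $n\geq2$. Take
$$
y^*_k=\delta H_k+(a-\delta)\sigma^k\,.
$$
This is log-convex with $y^*_0=a$. For $k\geq n$,
$$
S^*_k=1-\frac{\delta\xi}{a}-u(1-\gamma^{k-n})-\xi\zeta(1-\sigma^k)=u\gamma^{k-n}+\xi\zeta\sigma^k\,.
$$
Lemma \ref{lem:compare} applies, and gives $\varepsilon\leq\xi\zeta(\sigma/\alpha)^n$. Using $a/\alpha\geq\log(1/\alpha)$,
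$$
\left(\frac\sigma\alpha\right)^n=\left(1-\frac{ua}{\xi\alpha}\right)^n\leq\exp\left(-\frac{u}{\xi}\,n\log\frac1\alpha\right)=\psi(u)\,.
$$
The assumption $\zeta\geq\xi$ says that $\delta/a\leq u$. So $\psi(u)\leq\psi(\delta/a)\leq K(a,\delta)$ by Lemma \ref{lem:K}, as required.

\emph{Case 2: $\zeta<\xi$.} Write $D_k=\gamma^k-\alpha^k$ and $\nu=1-\alpha^\tau$. Since $1-\gamma^\tau=\delta\sum_{i<\tau}\gamma^i\geq\delta\nu/a$, we have $0\leq D_\tau\leq\zeta\nu$. For $x\in[0,1]$ take the log-convex sequence
$$
y^*_k=a\left((1-x)\alpha^k+x\alpha^{2k}\right)\,.
$$
Then $y^*_0=a$ and $S^*_k=\alpha^k+xE_k$, where
$$
E_k=\sum_{i<k}a\alpha^i(1-\alpha^i)=\frac{(1-\alpha^k)(\alpha-\alpha^k)}{1+\alpha}\,.
$$
Keeping only the terms with $i\geq n$ shows that $E_{n+\tau}\geq u\nu\xi\geq uD_\tau$. We may therefore choose $x=uD_\tau/E_{n+\tau}$, for which $S^*_{n+\tau}=u\gamma^\tau$. By Lemma \ref{lem:compare},
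\begin{equation}\label{eq:square}
\varepsilon\leq D_\tau\frac{E_n}{E_{n+\tau}}=D_\tau\,\frac{1-u}{1-u\alpha^\tau}\cdot\frac{\alpha-u}{\alpha-u\alpha^\tau}\leq\frac{\xi^2D_\tau}{(\nu+\xi(1-\nu))^2}\,.
\end{equation}
In the last step we bounded the second fraction by the first, and used $1-u\alpha^\tau=\nu+\xi(1-\nu)$.

If $\nu\geq1/2$, then $\nu+\xi(1-\nu)\geq(1+\xi)/2\geq\sqrt\xi$. So (\ref{eq:square}) gives $\varepsilon\leq\xi D_\tau\leq\xi\Delta(a,\delta)$.

If $\nu<1/2$, let $l=\lfloor1/\nu\rfloor\geq2$. Factorising $\gamma^{l\tau}-\alpha^{l\tau}$ gives
$$
\Delta(a,\delta)\geq D_{l\tau}\geq l(1-\nu)^{l-1}D_\tau\,.
$$
Since $(\nu+\xi(1-\nu))^2\geq4\xi\nu(1-\nu)$, it follows from (\ref{eq:square}) that
$$
\varepsilon\leq\frac{\xi\Delta(a,\delta)}{4l\nu(1-\nu)^l}\,.
$$
The function $v\mapsto v(1-v)^l$ is decreasing on $[1/(l+1),1/l]$, and this interval contains $\nu$. Hence $l\nu(1-\nu)^l\geq(1-1/l)^l\geq1/4$, which completes the proof.
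\end{proof}

It remains to bring in the mean. Log-convexity gives $G_k\leq G'_k$ for all $k$. If $\delta>0$, then (\ref{eq:H}) yields
$$
\delta(1+\EE W)=\delta\sum_{k\geq0}G_k\leq\delta\sum_{k\geq0}H_k=\frac{\delta\xi}{a}+u=1-\xi\zeta\,.
$$
Thus $\xi\zeta\leq1-\delta(1+\EE W)$, and by our convention this also holds when $\delta=0$. Lemmas \ref{lem:block} and \ref{lem:K}, with (\ref{eq:a}), now give the middle inequality of (\ref{eq:main}). The last inequality holds because $G_k\geq(1-p)^k$, so that $1+\EE W\geq1/p$.

Finally, suppose that $\delta>0$. As $Y$ does not depend on $\delta$, we may take $\delta=\lim_kh_W(k)$. By Lemma \ref{lem:block} and (\ref{eq:a}),
$$
0\leq\frac{S_j}{G_j}-1\leq\zeta\leq1-\frac{\delta}{h_W(s-1)}\,.
$$
There are infinitely many contact points, so $s\rightarrow\infty$ as $j\rightarrow\infty$, and the right-hand side tends to zero. This proves Theorem \ref{thm:main}.

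\begin{remark}
The same $Y$ also satisfies $d_{TV}(\mathcal{L}(W),\mathcal{L}(Y))\leq1-\delta(1+\EE W)$. Indeed, $(S_k)$ is log-convex and $S_k\leq2\gamma^k$, so $S_{k+1}\leq\gamma S_k$ for all $k$. Thus both $y_k$ and $\PP(W=k)$ are at least $\delta G_k$, and these lower bounds sum to $\delta(1+\EE W)$.
\end{remark}

\section{Proof of Theorem \ref{thm:lower}}\label{sec:lower}

Here $X$ is arbitrary, so log-convexity is not available. The idea is that once the tail of $Y$ has followed a geometric sequence for a long time, (\ref{eq:renewal}) prevents its mass function from dropping suddenly. The mass function of a DFR random variable can do so.

\begin{lem}\label{lem:kink}
Let $0<\alpha<\gamma<1$, let $t\geq1$ be an integer, and let $B,C\geq1$. Let $V$ have unbounded support, with $h_V(j)=1-\alpha$ for all large $j$. Let $V_n$ have failure rate $h_V(j)$ for $j<n$ and $1-\gamma$ for $j\geq n$. Suppose that for infinitely many $n$ there is a compound geometric $Y_n$ for which the ratios $r_j=\PP(Y_n\geq j)/\PP(V_n\geq j)$ satisfy
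\begin{equation}\label{eq:hyp}
B^{-1}\leq r_j\leq B\quad(0\leq j\leq n+t)\,,\qquad r_i\leq Cr_j\quad(n/2\leq i,j\leq n+t)\,.
\end{equation}
Then $C\geq(1+\gamma^t)/(1+\alpha^t)$. If these $Y_n$ also satisfy $\PP(Y_n=0)\leq1-\alpha$, then $C\geq1+\gamma^t-\alpha^t$.
\end{lem}
\begin{proof}
We use the notation $y_k$, $S_k$, $f_k$ for $Y_n$, suppressing $n$. Pass to a subsequence along which these converge for every $k$, to $\bar y_k$, $\bar S_k$, $\bar f_k$. By (\ref{eq:hyp}), $\bar S_k$ is within a factor $B$ of $\PP(V\geq k)$. So $(\bar y_k)$ is a mass function with $\bar y_0<1$, whose tail is of exact order $\alpha^k$. The relation (\ref{eq:renewal}) passes to the limit, and forces $\bar y_0>0$. The limit is therefore compound geometric, and Lemma \ref{lem:tilt} gives
\begin{equation}\label{eq:one}
\sum_{k\geq1}\bar f_k\alpha^{-k}=1\,.
\end{equation}

Let $g=\PP(V\geq n)\min\{r_j:n/2\leq j\leq n+t\}$, and fix an integer $L\geq t$. For large $n$, (\ref{eq:hyp}) gives
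\begin{equation}\label{eq:window}
g\alpha^{-k}\leq S_{n-k}\leq Cg\alpha^{-k}\,,\qquad0\leq k\leq L\,,
\end{equation}
and also $S_{n+t}\geq g\gamma^t$. Hence
\begin{equation}\label{eq:upper}
S_n-S_{n+t}\leq g(C-\gamma^t)\,.
\end{equation}

We now bound the same difference from below. Let $f^{*t}$ be the $t$-fold convolution of $(f_k)$, which vanishes below $t$. Iterating (\ref{eq:renewal}) gives $y_j\geq\sum_{k=t}^Lf^{*t}_ky_{j-k}$ for $j\geq L$. Summing over $n\leq j<n+t$ and using (\ref{eq:window}),
$$
S_n-S_{n+t}\geq\sum_{k=t}^Lf^{*t}_k\left(S_{n-k}-S_{n-k+t}\right)\geq g(1-C\alpha^t)\sum_{k=t}^Lf^{*t}_k\alpha^{-k}\,.
$$
By (\ref{eq:one}), the last sum tends to 1 as $n\rightarrow\infty$ and then $L\rightarrow\infty$. Comparison with (\ref{eq:upper}) gives $C-\gamma^t\geq1-C\alpha^t$, which is the first claim.

Under the additional assumption, $\sum_k\bar f_k=1-\bar y_0\geq\alpha$. Together with (\ref{eq:one}), this forces $\bar f_1=\alpha$. By (\ref{eq:renewal}), $y_{j+1}\geq f_1y_j$ for all $j$. So for large $n$,
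$$
g(\alpha^{-L}-C)\leq S_{n-L}-S_n\leq y_n\sum_{k=1}^Lf_1^{-k}\,,\qquad S_n-S_{n+t}\geq y_n\sum_{i=0}^{t-1}f_1^i\,.
$$
Eliminate $y_n$, use (\ref{eq:upper}), and let $n\rightarrow\infty$, to obtain
$$
C-\gamma^t\geq(1-\alpha^t)\,\frac{\alpha^{-L}-C}{\alpha^{-L}-1}\,.
$$
The second claim follows on letting $L\rightarrow\infty$.
\end{proof}

For parts (i) and (ii), take $V\sim\Geom(p)$, $\alpha=1-p$ and $\gamma=1-\delta$, so that $V_n=W_n$. If $C>\liminf_nR(W_n,Y_n)$, then for infinitely many $n$ the conditions (\ref{eq:hyp}) hold with $B=C$ and any $t$. Lemma \ref{lem:kink} gives (i) and the first inequality of (ii).

For the second inequality of (ii), let $t$ maximise $\gamma^t-\alpha^t$. Since $\gamma^{2t}-\alpha^{2t}=(\gamma^t+\alpha^t)(\gamma^t-\alpha^t)$, we must have $\gamma^t+\alpha^t\leq1$, and so $\alpha^t\leq1/2$. Therefore
$$
\frac{1+\gamma^t}{1+\alpha^t}=1+\frac{\Delta(p,\delta)}{1+\alpha^t}\geq1+\frac23\Delta(p,\delta)\,.
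$$

For part (iii), choose $0<\alpha_1<\alpha_2<\cdots<1$ and positive integers $t_m$ such that
$$
\frac{1+\alpha_{m+1}^{t_m}}{1+\alpha_m^{t_m}}>2-\frac1m\,,\qquad m\geq1\,.
$$
This is done by taking first $t_m$ large and then $\alpha_{m+1}$ close to 1. Let $V^{(1)}\sim\Geom(1-\alpha_1)$ and $n_0=t_0=0$. Given $V^{(m)}$, whose failure rate is eventually $1-\alpha_m$, apply Lemma \ref{lem:kink} to it with
$$
\alpha=\alpha_m\,,\qquad\gamma=\alpha_{m+1}\,,\qquad t=t_m\,,\qquad B=m\,,\qquad C=2-\frac1m\,.
$$
For all large $n$, no compound geometric distribution satisfies (\ref{eq:hyp}). Choose such an $n=n_m$ with $n_m>n_{m-1}+t_{m-1}$ and $\PP(V^{(m)}\geq n_m)\leq1/m$. Put $V^{(m+1)}=V^{(m)}_{n_m}$.

Let $W$ have failure rate $1-\alpha_m$ for $n_{m-1}\leq j<n_m$. Then $W$ is finite and DFR, and $\PP(W\geq j)=\PP(V^{(m+1)}\geq j)$ for $j\leq n_m+t_m$. Let $Y$ be compound geometric with $R(W,Y)<\infty$, and let $r_j=\PP(Y\geq j)/\PP(W\geq j)$. For every $m\geq R(W,Y)$ the first condition in (\ref{eq:hyp}) holds, so the second must fail. That is, $r_i>(2-1/m)r_j$ for some $i,j\geq n_m/2$. Letting $m\rightarrow\infty$ proves (iii), and completes the proof of Theorem \ref{thm:lower}.

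\begin{remark}\label{rem:mix}
If the $Y_n$ are mixtures of geometric distributions, then $\liminf_nR(W_n,Y_n)\geq2$ for every $0<\delta<p<1$. To see this, let $\alpha=1-p$ and $\gamma=1-\delta$, and write $\PP(Y_n\geq j)=\int x^j\,d\mu(x)$. Suppose that this lies between $c$ and $cC$ times $\PP(W_n\geq j)$ for all $j$.

Letting $j\rightarrow\infty$ shows that $\mu$ is carried by $[0,\gamma]$, with $c\alpha^n\leq\mu(\{\gamma\})\gamma^n\leq cC\alpha^n$. The sequence $M_j=\int_{[0,\gamma)}x^j\,d\mu(x)$ is log-convex, with $M_0\leq cC$ and $M_n\leq c(C-1)\alpha^n$. The lower bound at $j=n-k$ therefore gives
$$
1\leq(C-1)^{1-k/n}C^{k/n}+C\left(\frac\alpha\gamma\right)^k\,.
$$
If this holds for infinitely many $n$, then letting $n\rightarrow\infty$ and then $k\rightarrow\infty$ yields $C\geq2$.
\end{remark}

\end{document}
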